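# HOW FAST IS STEEPEST DESCENT WITH YUAN'S STEPSIZE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan's stepsize makes the steepest descent method terminate on convex quadratics in two variables. Yuan observed that using it after every two exact line searches works much better on large problems than using it after every one, and asked what happens with $m$ exact line searches. We study this question for strictly convex quadratics with condition number $\kappa$. In the worst case no choice of $m$ helps: order $\kappa\ln(1/\epsilon)$ iterations are needed, with constants independent of $m$. For continuous stepsize rules of any given period we find the best possible worst-case rate on every Hessian, and a monotone rule attains it. The parity of $m$ does matter. On a class of Hessians with clustered eigenvalues, every even $m$ halves the error in a number of iterations independent of $\kappa$, while every odd $m$ can need at least order $\kappa^{1/4}$. Finally, in three variables with distinct eigenvalues, the original method converges superlinearly from a set of starting points of positive measure, with an explicit rate $\exp(-(c+o(1))k^2)$. For a random starting point with a density, the probability of this tends to one as the smallest eigenvalue is shifted towards zero.

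*Mathematics subject classification:* 65K05, 65F10, 90C20.
*Key words:* Steepest descent, Yuan's stepsize, Worst-case complexity, Superlinear convergence.

## 1. Introduction

Consider the problem

$$\min_{x\in\Re^n} f(x)=c^Tx+\tfrac12x^THx, \tag{1.1}$$

where $H$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and put $\kappa=\lambda_1/\lambda_n$. A gradient method computes

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k). \tag{1.2}$$

We measure its error by $e_k=(g_k^TH^{-1}g_k)^{1/2}$, so that $e_k^2=2(f(x_k)-\min f)$. The exact line search step $\alpha_k^*$ guarantees only $e_{k+1}\le e_k(\kappa-1)/(\kappa+1)$, and its iterates zigzag (Akaike, 1959). The stepsizes of Barzilai and Borwein (1988) are much faster in practice, but they may increase $f$.

Looking for a fast monotone method, Yuan (2006) proposed to follow an exact step by

$$\alpha_k^Y=\frac{2}{\sqrt{(1/\alpha_{k-1}^*-1/\alpha_k^*)^2+4\|g_k\|^2/\|x_k-x_{k-1}\|^2}+1/\alpha_{k-1}^*+1/\alpha_k^*}. \tag{1.3}$$

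Since $\alpha_k^Y<\alpha_k^*$, the following method is monotone.

**Algorithm 1.1.** *(The method $Y_m$)*

Step 0 Choose $x_1$ and an integer $m\ge1$. Stop whenever a gradient vanishes.

Step 1 Make $m$ iterations with exact line search.

Step 2 Make one iteration with the stepsize (1.3), and return to Step 1.

We call one pass through Steps 1 and 2 a *cycle*. Yuan proved that $Y_1$ solves two dimensional problems in three iterations and converges at least linearly in general. His experiments show more. For $n=3$ and $\kappa=10,10^2,10^3,10^4$, the method $Y_1$ took on average $13.2$, $8.2$, $11.1$ and $7.6$ iterations. For $n=\kappa=10^4$ it took about $17300$, whereas $Y_2$ took about $2100$. He left this difference unexplained and proposed to study general $m$.

Many periodic stepsize rules have since been built on (1.3), among them those of Dai and Yuan (2005) and De Asmundis et al. (2014). Dai and Yuan (2005) also gave examples in which $Y_1$ cycles. Xie et al. (2026) designed other stepsizes that terminate in three dimensions. For nonmonotone methods, Yang and Yuan (2026) found the worst-case rate of the Barzilai–Borwein method. Li and Wang (2026) gave linearly convergent orbits of cyclic steepest descent, and Gu (2026) proved that this method is superlinear almost everywhere when its cycles are long enough. Stepsizes taken from Chebyshev polynomials of high degree give complexity of order $\sqrt\kappa$ (see Gonzaga, 2016). It is natural to ask whether formulae such as (1.3) can do the same.

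We prove four results, all in exact arithmetic.

* For every $H$, the best worst-case rate of a continuous stepsize rule of period $d$ is that of the best polynomial of degree $d$ (Section 2). Hence no such rule with a fixed period improves on the order $\kappa$.
* For $Y_m$ the order $\kappa$ cannot be improved even if $m$ depends on $\kappa$ (Section 3).
* On a class of clustered spectra, even values of $m$ beat odd values in the worst case by a factor that is unbounded in $\kappa$ (Section 4).
* For $n=3$ and distinct eigenvalues, $Y_1$ satisfies
$$\ln e_k=-\frac{k^2}{16}\ln\frac{\lambda_1-\lambda_3}{\lambda_2-\lambda_3}+O(k^{3/2}) \tag{1.4}$$
on a set of starting points of positive measure (Section 5).

Section 6 says what remains unproved.

## 2. Periodic Stepsize Rules

We may assume that $H$ is diagonal. The *weights* of a gradient $g\ne0$ are $w_i=(g^{(i)})^2/\|g\|^2$, and the *root* of a step $\alpha$ is $t=1/\alpha$. A step replaces the weights by numbers proportional to $w_i(\lambda_i-t)^2$. The root of an exact step is $\mu=\sum w_i\lambda_i$.

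The root of the step (1.3) is the larger eigenvalue of the projection of $H$ onto $\mathrm{span}\{g_{k-1},g_k\}=\mathrm{span}\{g_{k-1},Hg_{k-1}\}$. This follows from Yuan's formula (2.6); see also Zhou, Gu and Yuan (2026). Thus, if $w$ denotes the weights *before* the preceding exact step, this root is the number $\theta$ in

$$\sum_i w_i(\lambda_i-\theta)(\lambda_i-\phi)\,q(\lambda_i)=0\quad\text{for all linear }q,\qquad \lambda_n\le\phi<\mu<\theta\le\lambda_1. \tag{2.1}$$

An increasing affine change of the eigenvalues changes $\mu,\theta,\phi$ in the same way and does not alter the weights generated by $Y_m$. We shall often normalize the eigenvalues by such a change.

Now we describe a general rule of period $d$, which may depend on $H$ in any way. It may keep a memory $v$ in a compact convex subset $K$ of a Euclidean space. If $K$ is a single point, the rule is *without memory*. When a period begins with weights $w$, the rule takes the steps $\alpha_1(w,v),\dots,\alpha_d(w,v)$ and replaces $v$ by $V(w,v)\in K$. Put

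$$p_{w,v}(\lambda)=\prod_{l=1}^d(1-\alpha_l(w,v)\lambda),\qquad T_i(w,v)=w_i\,p_{w,v}(\lambda_i)^2. \tag{2.2}$$

We call the rule *continuous* if $V$ and all $T_i$ are continuous.

Suppose that the steps are bounded, and that each depends continuously on the gradients already computed in the period, as long as these are nonzero. Then the $T_i$ are continuous. Indeed, if some gradient vanishes for given weights, then for nearby weights it is small, and so are the later gradients of the period. Therefore the following are continuous rules without memory:

* $Y_m$, with $d=m+1$;
* the alternate step and alternate minimization methods in Yuan's experiments, and cyclic steepest descent;
* the periodic method of Dai and Yuan (2005) and the SDC method of De Asmundis et al. (2014).

Yuan also suggested formulae in $\alpha^*_{k-1}$ and $\alpha^*_{k-2}$. Any continuous formula of this kind is a continuous rule with $d=1$ whose memory holds these two numbers.

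Define

$$E_d(H)=\min\{\max_i|p(\lambda_i)|:\ \deg p\le d,\ p(0)=1\}. \tag{2.3}$$

For a single period, it is known that some starting point prevents a reduction better than $E_d(H)$ (Greenbaum, 1979). We need a starting point that does so in every period. We use a perturbation familiar from proofs of the Perron–Frobenius theorem. For $\eta>0$ consider the map

$$(w,v)\mapsto\Big(\Big(\frac{T_i(w,v)+\eta}{Z}\Big)_{i=1}^n,\ V(w,v)\Big),\qquad Z=\sum_i(T_i(w,v)+\eta).$$

By Brouwer's theorem it has a fixed point, and there

$$w_i\,\big(Z-p_{w,v}(\lambda_i)^2\big)=\eta>0\qquad(i=1,\dots,n).$$

Hence $Z>\max_ip_{w,v}(\lambda_i)^2\ge E_d(H)^2$. Letting $\eta\to0$ along a subsequence, we obtain $w$, $v$ and $\rho\ge E_d(H)$ with

$$T_i(w,v)=\rho^2w_i\quad(i=1,\dots,n),\qquad V(w,v)=v. \tag{2.4}$$

From these initial data, every period multiplies the modulus of every gradient component by exactly $\rho$.

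The bound is attained by a monotone rule. Let $g$ be the first gradient of a period, and let $\theta_1>\theta_2>\dots$ be the eigenvalues of the projection of $H$ onto $\mathrm{span}\{g,\dots,H^{d-1}g\}$. Take the steps $1/\theta_1,1/\theta_2,\dots$ in this order, which is the order used by Fletcher (2012). The result is that of $d$ conjugate gradient iterations, so the error is reduced by at least the factor $E_d(H)$.

The $l$-th gradient of the period lies in the subspace and has no component along the first $l-1$ eigenvectors of the projection. Its Rayleigh quotient is therefore at most $\theta_l$, so no step exceeds the exact one. The rule is continuous where the subspace has dimension $d$. Elsewhere some polynomial admitted in (2.3) annihilates $g$, and continuity follows from the minimizing property of conjugate gradients. We have proved the following result.

**Theorem 2.1.** *For every $H$ and every continuous rule of period $d$, there are a starting point with $e_1>0$ and an initial memory such that $e_{jd+1}=\rho^je_1$ for all $j\ge1$, where $\rho\ge E_d(H)$. Conversely, there is a continuous rule of period $d$ without memory for which $\alpha_k\le\alpha_k^*$ and $e_{jd+1}\le E_d(H)^je_1$ from every starting point.*

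Note that $E_d(H)>0$ if $H$ has more than $d$ distinct eigenvalues. If the eigenvalues are the $d+1$ extreme points of the Chebyshev polynomial on $[1,\kappa]$, the alternation theorem gives $E_d(H)=1/\cosh(d\nu)$, where $\cosh\nu=(\kappa+1)/(\kappa-1)$. Since $\nu^2\le4/(\kappa-1)$ and $\cosh y\le e^{y^2/2}$, we get the next statement.

**Corollary 2.2.** *If $H$ has more than $d$ distinct eigenvalues, no continuous rule of period $d$ terminates or converges superlinearly for all initial data. For every $\kappa>1$ there is a Hessian of order $d+1$ and condition number $\kappa$ on which every such rule has initial data with $e_1>0$ and*

$$e_{k+1}\ge\exp\Big(-\frac{2dk}{\kappa-1}\Big)e_1\qquad(k=d,2d,3d,\dots). \tag{2.5}$$

## 3. Long Cycles

The bound (2.5) leaves open whether $Y_m$ has complexity of order $\sqrt\kappa$ when $m$ is about $\sqrt\kappa$. In this section we exclude this. We construct an orbit on which a tiny middle component grows during the exact line searches and becomes large just when (1.3) is computed. That such a component can grow is known; see Pronzato, Wynn and Zhigljavsky (2006).

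Let $H=\mathrm{Diag}(\kappa,(\kappa+1)/2,1)$ and normalize the eigenvalues to $1,0,-1$. The weights are determined by their mean $\mu$ and by $b=w_2$, since $w_1=(1-b+\mu)/2$ and $w_3=(1-b-\mu)/2$. They are all positive when $(\mu,b)$ lies in the open triangle $\Delta=\{0<b<1-|\mu|\}$.

We first run exact steps backwards. Given $(\mu',b')\in\Delta$, the weights proportional to $w_i'/(\lambda_i-\mu)^2$ have mean $\mu$ exactly when $\sum w_i'/(\lambda_i-\mu)=0$. In that case $b'=b\mu^2/(1-b-\mu^2)$. These two conditions read

$$\mu(\mu+\mu')=b',\qquad b=\frac{b'(1-\mu^2)}{\mu^2+b'}. \tag{3.1}$$

The first equation has one solution in $(-1,0)$ and one in $(0,1)$. So every point of $\Delta$ has two predecessors in $\Delta$, and both depend continuously on it. If we go backwards with alternating signs and write $u_j=|\mu_j|$, then

$$u_{j+1}(u_{j+1}-u_j)=b_j,\qquad b_{j+1}=\frac{b_j(1-u_{j+1}^2)}{u_{j+1}^2+b_j}. \tag{3.2}$$

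Fix a compact neighbourhood $\Gamma\subset\Delta$ of the arc $\{(\sqrt b,(1-b)/2):0\le b\le0.9\}$. We claim that there are absolute constants $c_0>0$ and $q<1$ such that

$$1/\sqrt2\le u_j\le1-c_0,\qquad b_j\le q^{j-2}\qquad(j\ge2) \tag{3.3}$$

whenever

$$(u_1,b_1)\in\Gamma,\qquad u_1\ge0,\qquad u_1^2+b_1\ge1/2. \tag{3.4}$$

Indeed, (3.2) shows that $u_j$ increases and that $u_{j+1}^2\ge u_j^2+b_j$. Thus $u_2^2\ge1/2$ and $u_3^2\ge1/2+b_2$. By compactness $b_2$ has a positive lower bound, so $b_{j+1}\le qb_j$ for $j\ge2$. Also $b_j\le4b_{j-1}(1-u_j)$ for $j\ge2$, whence

$$1-u_{j+1}=1-u_j-b_j/u_{j+1}\ge(1-6b_{j-1})(1-u_j).$$

From some fixed index $J$ on, the factors $1-6b_{j-1}$ are positive and their product has a uniform positive lower bound. By compactness $1-u_J$ has one too. This proves (3.3).

Let $\Phi$ be the map of $(\mu,b)$ given by an exact step followed by the step (1.3). If $\mu=0$, then (2.1) gives $\theta=\sqrt{1-b}$, and the new weights are proportional to $(1-\theta)^2,0,(1+\theta)^2$. Hence

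$$\Phi(0,b)=\Big(-\frac{2\sqrt{1-b}}{2-b},\ 0\Big).$$

The first coordinate exceeds $-1/\sqrt2$ at $b=0.9$. We fix $b_*>0$ so small that it is less than $-(1-c_0)$ at $b=b_*$. By (3.1), the predecessors of $(0,b)$ are $(\pm\sqrt b,(1-b)/2)$. Therefore, for a small $\eta>0$, the rectangle $R=[0,\eta]\times[b_*,0.9]\subset\Delta$ has the following properties.

(a) Both predecessors $(\mu_1,b_1)$ of any point of $R$ satisfy (3.4).

(b) The first coordinate of $\Phi$ is less than $-(1-c_0)$ on the side $b=b_*$ and greater than $-1/\sqrt2$ on the side $b=0.9$.

(c) The second coordinate of $\Phi$ is zero on the side $\mu=0$. It is at least some $\delta_0>0$ on the side $\mu=\eta$, because there $\theta>\mu>0$.

The Poincaré–Miranda theorem says that two continuous functions on a rectangle have a common zero if the first has opposite weak signs on one pair of opposite sides and the second on the other pair. So (b) and (c) give

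$$\Phi(R)\supset[-(1-c_0),-1/\sqrt2]\times[0,\delta_0]. \tag{3.5}$$

Choose $m_0\ge3$ with $q^{m_0-3}\le\delta_0$. For $m\ge m_0$, let $\Psi_m$ take a point of $R$ back through $m-1$ exact steps with alternating signs, the sign of $\mu_1$ being chosen so that $\mu_{m-1}<0$. This map is continuous. By (a), (3.3) and (3.5), we have $\Psi_m(R)\subset\Phi(R)$.

Now let $m_1,m_2,\ldots\ge m_0$. Any finite number of the equations

$$\Phi(v_i)=\Psi_{m_{i+1}}(v_{i+1}),\qquad v_i\in R\quad(i=1,2,\dots)$$

can be solved backwards. By compactness they can all be solved at once. Start from the weights $\Psi_{m_1}(v_1)$ and make $m_i$ exact steps in the $i$-th cycle. Then the last exact step of that cycle begins at $v_i$, and all normalized roots are at least $-1+c_0$.

The true roots $t$ thus satisfy $t-1\ge c_0(\kappa-1)/2$. So every step multiplies $g^{(3)}$ by

$$1-1/t\ge\exp\big(-2/(c_0(\kappa-1))\big).$$

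Moreover $e_k\ge|g_k^{(3)}|$ and $e_1\le\|g_1\|$, and initially $w_3\ge1/\sqrt2$. This gives the bound (3.6) below for $m\ge m_0$. For $m<m_0$ it follows from (2.5) and $e_k\ge e_{kd+1}$, where $d=m+1\le m_0$.

**Theorem 3.1.** *There are absolute constants $C$ and $m_0$ with the following property. For every $m\ge1$ and $\kappa>1$ there are a problem (1.1) with condition number $\kappa$ and a starting point for which $Y_m$ gives*

$$e_k\ge\tfrac12\exp\Big(-\frac{Ck}{\kappa-1}\Big)e_1>0\qquad\text{for all }k. \tag{3.6}$$

*One can take $n=3$ if $m\ge m_0$, and $n=m+2$ otherwise. The bound also holds with $n=3$ if the number of exact steps varies from cycle to cycle, provided that these numbers are prescribed in advance and are all at least $m_0$.*

At least half of the steps of $Y_m$ are exact, and the others do not increase $f$. Hence, for $\kappa\ge2$ and $\epsilon\le1/4$, the worst-case number of iterations needed for $e_k\le\epsilon e_1$ lies between two absolute multiples of $\kappa\ln(1/\epsilon)$, whatever $m$ is.

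## 4. Odd and Even Cycles

Although all $Y_m$ have the same worst-case order, they can behave very differently on a given Hessian. Roughly speaking, an exact step inverts the ratio between the high and the low components of the gradient, while the step (1.3) multiplies this ratio by a small number. The small factors then accumulate when $m$ is even and can cancel when $m$ is odd. We now make this precise.

Assume that $\lambda_n=1$ and that all other eigenvalues lie in $[\kappa-\sqrt\kappa,\kappa]$. In this section constants may depend on $m$, and $\kappa$ is large in terms of $m$. Put $r=(1-w_n)/w_n\in[0,\infty]$. An exact step satisfies

$$1-\frac{e_{k+1}^2}{e_k^2}=\frac1{(\sum w_i\lambda_i)(\sum w_i/\lambda_i)}\ge\frac1{(1+\kappa(1-w_n))(w_n+2/\kappa)}. \tag{4.1}$$

For any fixed $M$, it therefore reduces the error by a fixed factor unless

$$M/\kappa<r<\kappa. \tag{4.2}$$

Normalize so that $\lambda_n=0$ and the cluster lies in $[1-\varepsilon,1]$, where $\varepsilon=\sqrt\kappa/(\kappa-1)$. Let $\ell$ and $v\ell^2$ be the weighted mean and variance of the eigenvalues in the cluster. Then $v\le1/\kappa$ and $\mu=r\ell/(1+r)$, and an exact step changes $r$ to

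$$r^+=\frac{1+v(1+r)^2}{r},\qquad\text{so that}\quad\frac1r\le r^+\le\frac2r+\frac{2r}\kappa. \tag{4.3}$$

Taking $q(\lambda)=\lambda$ in (2.1) shows that $\theta\ge1-\varepsilon$. Hence the step (1.3) multiplies $r$ by at most $\varepsilon^2/(1-\varepsilon)^2\le2/\kappa$.

**Even $m$.** Put $N=2^{m/2+1}$ and $M=N(2N+2)$. Suppose that (4.2) holds before every exact step of three consecutive cycles. By (4.3), two exact steps give

$$r^{++}\le2/r^++2r^+/\kappa\le2r+2,$$

so they at most double $r+2$. A whole cycle thus changes $r$ to at most $N(r+2)/\kappa$. Since $r<\kappa$ at first, we have $r\le2N$ after one cycle and $r\le M/\kappa$ after two. This contradicts (4.2). Consequently any three consecutive cycles reduce the error by a fixed factor.

**Odd $m$.** Take $H=\mathrm{Diag}(\kappa,\kappa-\sqrt\kappa,1)$, and put

$$\delta=\kappa^{-1/4},\qquad y=\ln\frac{w_2}{w_1},\qquad\tau=\frac{w_2}{w_1+w_2},\qquad W=\varepsilon^2\tau(1-\tau).$$

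We write $\asymp$ for equality up to bounded factors. As long as $y$ is bounded, we have $\varepsilon\asymp\delta^2$ and $W\asymp\delta^4$. Also $W$ is an even function of $y$. We use (4.3) together with

$$1-\mu=\frac\ell{1+r}+\varepsilon\tau,\qquad1-\varepsilon-\mu=\frac\ell{1+r}-\varepsilon(1-\tau).$$

Up to errors $O(\delta)$ in $\ln r$ and $y$, an exact step acts as

$$(r,y)\mapsto(1/r,\ y)\quad\text{if }r=O(1/\delta), \tag{4.4}$$

$$(r,y)\mapsto(Wr,\ -y)\quad\text{if }r\asymp\delta^{-3}. \tag{4.5}$$

Next consider a step (1.3) that follows an exact step made from $r\le1$. Then $0\le\phi<\mu\le1/2$, and (2.1) with $q(\lambda)=\lambda$ gives

$$\frac{1-\theta}{\theta-1+\varepsilon}=\frac{\tau}{1-\tau}\,(1+O(\varepsilon)).$$

The exact step in between changes $y$ by only $O(\delta)$. So this step (1.3) also acts as the map (4.5), with errors $O(\delta)$, whatever the current value of $r$.

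Start a cycle with $r\asymp\delta^3$. The ratio then runs through

$$r\ \to\ 1/r\ \to\ W/r\ \to\ r/W\ \to\ r,$$

and these numbers have the orders $\delta^3,\delta^{-3},\delta,\delta^{-1},\delta^3$. For $m=1$ the four arrows are the steps of two cycles. For odd $m\ge3$ they form one cycle: the first two arrows are exact steps, the third consists of the remaining $m-2$ exact steps, and the last is the step (1.3). In both cases $y$ changes sign twice. Hence two cycles change $\ln r$ and $y$ by $O(\delta)$.

Suppose that initially

$$|\ln(r/\delta^3)|<1,\qquad|y|<1. \tag{4.6}$$

Then both quantities are below $2$ at the start of each of the first $c/\delta$ pairs of cycles, for some $c>0$. During this time the normalized roots are at least a constant times $\delta^3$, so the true roots are at least a constant times $1/\delta$. Each step multiplies $g^{(3)}$ by $1-O(\delta)$. Finally $e_k\ge|g_k^{(3)}|$ and $e_1^2\le(1+r)(g_1^{(3)})^2$. Thus we have the following theorem.

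**Theorem 4.1.** *For every $m$ there are positive constants $K_m$, $c_m$ and $\kappa_m$ such that the following holds for $\kappa\ge\kappa_m$.*

*(i) Let $m$ be even, let $\lambda_n=1$, and let the other eigenvalues lie in $[\kappa-\sqrt\kappa,\kappa]$. Then $Y_m$ halves the error within every $K_m$ iterations, in any dimension and from any starting point.*

*(ii) Let $m$ be odd and $H=\mathrm{Diag}(\kappa,\kappa-\sqrt\kappa,1)$. From every starting point in the open set (4.6), $Y_m$ gives $e_k>e_1/2$ for all $k\le c_m\kappa^{1/4}$.*

For the two versions that Yuan tested, the gap is larger. Lagrange interpolation at the three eigenvalues in (ii) gives $|p(0)|\le(1+O(\kappa^{-1/2}))\max_i|p(\lambda_i)|$ for every quadratic $p$. By Theorem 2.1, $Y_1$ can need at least order $\sqrt\kappa\ln(1/\epsilon)$ iterations on this Hessian. By (i), $Y_2$ never needs more than order $\ln(1/\epsilon)$.

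## 5. Superlinear Convergence in Three Dimensions

By Corollary 2.2, $Y_1$ has linearly convergent orbits whenever $n=3$ and $\lambda_1>\lambda_2>\lambda_3$. We now show that many other orbits satisfy (1.4). Like Gu (2026), we estimate areas in logarithmic coordinates and apply the Borel–Cantelli lemma. Here, however, the convergence comes from a quantity that four iterations multiply by an almost constant factor.

**The map of one cycle.** Normalize the eigenvalues to $1,\xi,0$, where $\xi=(\lambda_2-\lambda_3)/(\lambda_1-\lambda_3)$. Constants in this section may depend on $\xi$. Put

$$P=\frac\xi{1-\xi},\qquad Q=\frac1{1-\xi},\qquad A=\frac{w_1}{Pw_3},\qquad B=\frac{w_2}{Qw_3}.$$

For a root $t$ write $\tilde t=P(1/t-1)$. The corresponding step multiplies $A$ by $(\tilde t/P)^2$ and $B$ by $((\tilde t-1)/Q)^2$. The exact step has $\tilde\mu=(1+B)/(A+B)$.

Since $0<\phi<\xi<\theta<1$, the number $\sigma=\tilde\phi$ exceeds $1$. Taking $q=\lambda-\xi$ and $q=\lambda-1$ in (2.1) gives $A\tilde\theta\sigma=P^2$ and $B(1-\tilde\theta)(\sigma-1)=Q^2$. So $\sigma$ is the unique solution in $(1,\infty)$ of

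$$\frac{P^2}{A\sigma}+\frac{Q^2}{B(\sigma-1)}=1, \tag{5.1}$$

and one cycle of $Y_1$ is the map

$$A'=\frac{(1+B)^2}{A(A+B)^2\sigma^2},\qquad B'=\frac{(1-A)^2}{B(A+B)^2(\sigma-1)^2}. \tag{5.2}$$

If $B$ and $B/A$ are small, the implicit function theorem shows that $B\sigma$ is an analytic function of these two quantities, equal to $Q^2$ when both vanish. Therefore

$$A'\simeq\frac{B^2}{Q^4A^3},\qquad B'\simeq\frac{B(1-A)^2}{Q^4A^2}. \tag{5.3}$$

Here $\simeq$ means equality up to a factor that is analytic in the small quantities and equals $1$ when they vanish. If $B'$ and $A'/B'$ are also small, then $A'\sigma'\simeq P^2$ in the next cycle, and

$$A''\simeq\frac{A'}{P^4B'^2}\simeq\frac{A}{\xi^4(1-A)^4},\qquad B''\simeq\frac{A'^2}{P^4B'^3}\simeq\frac B{\xi^4(1-A)^6}. \tag{5.4}$$

Thus two cycles multiply $A^3/B^2$ by nearly $\xi^{-4}$. In the coordinates $s=\ln A$ and $z=\ln(A^3/B^2)$ they form the map

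$$G(s,z)=(F(s),\ z+\gamma)+\mathcal E(s,z),\qquad F(s)=s+\gamma-4\ln|1-e^s|, \tag{5.5}$$

where $\gamma=4\ln(1/\xi)>0$. The remainder $\mathcal E$ is an analytic function of

$$B,\qquad\frac BA,\qquad\frac{B(1-A)^2}{A^2},\qquad\frac B{A(1-A)^2} \tag{5.6}$$

near the origin, and it vanishes at the origin.

Fix $K>0$, let $\zeta_0$ be large, and put $\zeta_j=\zeta_0+\gamma j$ and $s_*=-\zeta_0/7$. Constants may now also depend on $K$. We follow the orbits $(s_j,z_j)$ of $G$ that start in the square

$$S=\{|s-s_*|\le K,\ |z-\zeta_0|\le K\},$$

for as long as $(s_j,z_j)$ lies in

$$D_j=\{e^{-\zeta_j/12}\le|s|\le\zeta_j/6,\ |z-\zeta_j|\le K+1\}.$$

Since $B=e^{(3s-z)/2}$, the quantities (5.6) are $O(e^{-\zeta_j/4})$ on $D_j$. Their logarithmic derivatives are $O(1+1/|s|)$. Hence $\mathcal E$ and its first derivatives are $O(\eta_j)$ on $D_j$, where $\eta_j=e^{-\zeta_j/6}$. Because $\sum\eta_j$ is small, an orbit can leave these sets only by violating the condition on $s$. We show that few orbits do so.

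**The one dimensional map.** The function $F$ maps each of $(-\infty,0)$ and $(0,\infty)$ monotonically onto $\Re$. Let $t_-$ and $t_+$ be the inverse maps. With $A=e^s$ we have $F'=(1+3A)/(1-A)$ and $F''=4A/(1-A)^2$, so

$$\frac1{|F'|}+\frac{|F''|}{F'^2}=\frac{|1-A|(1+3A)+4A}{(1+3A)^2}\le1. \tag{5.7}$$

We follow the usual treatment of expanding maps. Define probability densities by

$$h_0(s)=\tfrac12e^{-|s-s_*|},\qquad h_{j+1}(s)=\sum_\pm\frac{h_j(t_\pm(s))}{|F'(t_\pm(s))|}. \tag{5.8}$$

By (5.7) and induction, the logarithm of each of the two terms in (5.8), and hence $\ln h_j$, is Lipschitz with constant $1$. Since $\int h_j=1$, this implies $h_j\le1/2$.

Let $\pi_j$ be the measure with density $h_j$, and let $U\ge0$. The inequality $F(s)>U$ forces $|s|\le Ce^{-U/4}$. Therefore

$$\pi_j(|s|<e^{-U})\le e^{-U},\qquad\pi_j(s>U)\le Ce^{-U/4}. \tag{5.9}$$

Moreover $F(s)>s+\gamma$ for $s<0$, and $F(s)>-3s$ for $s>0$. Thus

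$$\pi_{j+1}(s<-U)\le\pi_j(s<-U-\gamma)+\pi_j(s>U/3).$$

Iterating this inequality and summing a geometric series, we get

$$\pi_j(s<-U)\le e^{|s_*|-U}+Ce^{-U/12}. \tag{5.10}$$

**The true map.** The set $D_j$ consists of two rectangles, and $G$ is injective on each. Indeed, if two points of one rectangle have the same image, then (5.5) and $|F'|\ge1$ show that their distance is at most $O(\eta_j)$ times itself. The Jacobian determinant of $G$ is $F'(s)(1+O(\eta_j))$.

Transport Lebesgue measure on $S$ by $G$, discarding at each time $j$ the mass outside $D_j$. Suppose that the density at time $j$ is at most $M_jh_j(s)$. A point $(s',z')$ has at most one preimage in each rectangle, and the first coordinate of this preimage is $t_\pm(s'+O(\eta_j))$. By the Lipschitz property of the terms in (5.8), the next density is at most $(1+O(\eta_j))M_jh_{j+1}(s')$. We may take $M_0=2e^K$, so the $M_j$ are bounded.

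By (5.9) and (5.10), the total discarded area is at most

$$C\sum_{j\ge0}\big(e^{\zeta_0/7-\zeta_j/6}+e^{-\zeta_j/72}\big)=O(e^{-\zeta_0/72}). \tag{5.11}$$

Now apply (5.9) and (5.10) with $U=\sqrt j$. By the Borel–Cantelli lemma, almost every orbit that is never discarded satisfies

$$z_j=\gamma j+O(1),\qquad e^{-\sqrt j}\le|s_j|\le\sqrt j\quad\text{for all large }j. \tag{5.12}$$

**The rate.** Consider such an orbit, and let the constants depend on it and on $H$. A step with normalized root $t$ multiplies $g^{(3)}$ by

$$\frac{(\lambda_1-\lambda_3)t}{\lambda_3+(\lambda_1-\lambda_3)t}\asymp t=\frac P{P+\tilde t}.$$

In the $j$-th pair of cycles, the two steps (1.3) have roots in $(\xi,1)$. The two exact steps have $\tilde\mu\asymp1/A$ and

$$\tilde\mu'\asymp1/B'\asymp e^{z_j/2}A^{1/2}(1-A)^{-2}.$$

By (5.12), the four steps together multiply $g^{(3)}$ by $\exp(-\gamma j/2+O(\sqrt j))$. At the start of the pair, $\|g\|$ and $|g^{(3)}|$ differ by a factor $e^{O(\sqrt j)}$. After $J$ pairs, the logarithm of the error is therefore $-\gamma J^2/4+O(J^{3/2})$. As $e_k$ is monotone and $k=4J+O(1)$, this is (1.4). By (5.11), it holds on a set of starting points of positive measure.

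**Ill-conditioned problems.** Keep $\lambda_1-\lambda_3$ and $\lambda_2-\lambda_3$ fixed, and let $\omega=\lambda_3^2\to0$. Let $x^*$ be the solution, and let $x_1-x^*$ have a fixed probability density. Since $g_1=H(x_1-x^*)$, we have initially $A=\hat A/\omega$ and $B=\hat B/\omega$. Here $(\ln\hat A,\ln\hat B)$ has a fixed density, up to a translation that tends to zero.

In the first cycle (5.1) gives $B(\sigma-1)\simeq Q^2$, and in the second it gives $A'\sigma'\simeq P^2$. So (5.2) yields

$$A'\simeq\frac{\omega\hat B^2}{\hat A(\hat A+\hat B)^2},\quad B'\simeq\frac{\hat A^2\hat B}{\omega Q^4(\hat A+\hat B)^2},\quad A''\simeq\frac{A'}{P^4},\quad B''\simeq\frac{A'^2}{P^4B'^3}.$$

The omitted factors are analytic in $(\hat A,\hat B,\omega)$ and equal $1$ at $\omega=0$. Thus $A''\asymp\omega$ and $B''\asymp\omega^5$.

Take $\zeta_0=7\ln(1/\omega)$, so that $s_*=\ln\omega$. The map from $(\ln\hat A,\ln\hat B)$ to the value of $(s-s_*,z-\zeta_0)$ after two cycles converges in $C^1$ on compact sets. The Jacobian determinant of its limit is a nonzero multiple of $1-4\hat A/(\hat A+\hat B)$, which vanishes only on a line.

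Given $\eta>0$, discard an event of probability at most $\eta$ so that $(\ln\hat A,\ln\hat B)$ has bounded density and stays in a compact set away from this line. This set is covered by finitely many discs on which, for all small $\omega$, the map is injective with Jacobian determinant bounded away from zero. After two cycles the remaining mass thus lies in a square $S$ and has bounded density. Both $K$ and the bound are independent of $\omega$. By (5.11), the probability that (1.4) fails is at most $\eta+o(1)$. This completes the proof of our last result.

**Theorem 5.1.** *Let $n=3$ and $\lambda_1>\lambda_2>\lambda_3$. From a set of starting points of positive measure, $Y_1$ does not terminate and converges R-superlinearly with the rate (1.4). Furthermore, let $H=H_0+\lambda_3I$, where $H_0$ is a fixed singular positive semidefinite matrix with distinct eigenvalues, and let $x_1-x^*$ have any fixed probability density. Then the probability that (1.4) holds tends to $1$ as $\lambda_3\to0^+$.*

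## 6. Discussion

Theorem 3.1 settles the worst-case form of Yuan's question about $m$. Theorem 2.1 shows that replacing (1.3) by another continuous formula, used with a fixed period, cannot improve the order either. Its second part shows that monotonicity is not the cause. Theorems 4.1 and 5.1 give mechanisms that agree with the two surprises in Yuan's table: the advantage of $Y_2$ over $Y_1$, and the small iteration counts of $Y_1$ on ill-conditioned problems in three variables.

Three things are not proved here. First, the slow starting points of Sections 2 and 3 may form a set of measure zero, so those sections say nothing about typical performance. Second, Theorem 4.1 concerns clustered spectra, whereas the eigenvalues in Yuan's large test problems fill an interval. Third, we have not shown that (1.4) holds for almost every starting point when $H$ is fixed. The most interesting remaining question is whether $Y_2$ needs $o(\kappa)$ iterations from a random starting point on a general spectrum.
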